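# On the effect of doubling the sample on distinguishability of two sets of hypotheses

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G10; Secondary 62C20.

*Key words and phrases.* Hypothesis testing, distinguishability, signal detection, hypotheses about density, weak detection, similar tests.

**Abstract.** Two sets of hypotheses are tested either from $n$ independent observations or from a signal in Gaussian white noise of level $n^{-1/2}$. Let $A(n)$ be one minus the minimax sum of error probabilities. We show that, in both models, the sample size which guarantees a proportional increase of $A$ has a threshold at $2n$. If $N>2n$ and $A(n)\le 1/2$, then $A(N)\ge(1+c)A(n)$, where $c>0$ depends only on $N/n$. If $n<N<2n$, there are finite sets for which $A(n)$ is positive, though small, and $A(N)/A(n)$ is arbitrarily close to one. For densities this also happens at $N=2n$; for white noise this single value remains open. In white noise the effect requires both hypotheses to be composite.

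## 1. General Setting and Main Results

Distinguishability of two sets of hypotheses can be understood in two ways. One may ask that the sum of error probabilities be less than one for some sample size, or that it tend to zero. The requirements are equivalent, because a weak test can be repeated on independent samples (Hoeffding and Wolfowitz (1958), Ermakov (2014)). Ermakov (1996) characterized distinguishability of bounded sets by finite-dimensional projections and obtained the same criterion for signals in white noise and for densities.

This equivalence does not say when a weak test starts to improve. Suppose that the sum of errors is slightly less than one for sample size $n$. How large must the sample be to increase the margin by, say, one percent, whatever the two sets are? For two signals in white noise a small margin grows as $\sqrt n$, so about two percent more data suffice. Since $n$ is a continuous parameter in this model, one might expect a similar answer for all sets.

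The known results concern other ranges or special hypotheses. The margin equals the variational distance between two convex hulls (Kraft (1955); see Larsson, Ruf and Ramdas (2026) for undominated families). Its growth under independent repetition was studied by Reyzin (2004) and Kontorovich (2024). The latter paper implies that $k$ repetitions turn a margin $m$ into at least $0.17\min(1,m\sqrt k)$, which is a gain only for large $k$. Pensia, Jog and Loh (2024) studied the sample complexity of weak detection for two simple hypotheses. Nagda and Wein (2026) strengthened weak Gaussian tests at an arbitrarily small cost in signal-to-noise ratio, for a pure noise null and under conditions on the alternative. In the opposite direction there is the familiar example of coins with biases $1/2\pm\delta$: two tosses are no better than one, while three are.

We show that the factor two in this example is the general answer, for every $n$ and also in white noise.

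In the first model one observes
$$dY(t)=S(t)\,dt+\epsilon\,dw(t),\qquad t\in(0,1),$$
and we call the positive number $n=\epsilon^{-2}$ the sample size. In the second model one observes i.i.d. random variables $X_1,\dots,X_n$ with density $S$ with respect to a nonatomic probability measure $\nu$. The hypothesis $S\in\Theta_1$ is tested against $S\in\Theta_2$, where the sets are nonempty and otherwise arbitrary. For a randomized test $K$ put
$$\alpha(K)=\sup_{S\in\Theta_1}E_SK,\qquad \beta(K)=\sup_{S\in\Theta_2}E_S(1-K).$$
We call $1-\alpha(K)-\beta(K)$ the *advantage* of $K$ and denote by $A(n)$ its supremum over tests for sample size $n$. The function $A$ is nonnegative and nondecreasing.

**Theorem 1.1.** *The following holds both for a signal in white noise and for hypotheses about density.*

*i. Let $N>2n$. For all sets $\Theta_1,\Theta_2$ with $A(n)\le1/2$,*
$$A(N)\ge\Big(1+\frac3{16}\,\frac{N-2n}{N-n}\Big)A(n).$$

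*ii. Let $n<N<2n$ and $\delta>0$. There exist finite sets $\Theta_1,\Theta_2$ such that $0<A(n)\le\delta$ and*
$$A(N)\le(1+\delta)A(n).$$
*For hypotheses about density the same is true with $N=2n$.*

Thus an increase of the advantage by the factor $1+\delta$ never needs more than $\lceil(2+O(\delta))n\rceil$ observations when $A(n)\le 1/2$. The constant 2 cannot be lowered, however small $\delta$ is.

In white noise the threshold disappears if one of the sets is a point.

**Theorem 1.2.** *In the white noise model let $\Theta_1=\{S_0\}$ and $A(n)<1/4$. Then, for all $N>n$,*
$$A(N)\ge\Big(1+\tfrac13\min\{\sqrt{N/n}-1,\,1\}\Big)A(n).$$

**Remark.** The sets in part *ii* come from a compactness argument, and we give no bound on their cardinality or lower bound on their advantage. We do not settle the case $N=2n$ in white noise. The constant $3/16$ is not claimed to be optimal.

The sets in part *ii* lie on two close level surfaces of the power function of a test for sample size $n$. In the limit, any competing test has constant power on one surface. Its centered power function is then divisible by that of the original test. This link between similar tests and ideals of analytic functions goes back to Linnik (1968). The quotient behaves as the mean of a statistic based on the remaining $N-n$ observations. When $N-n<n$, the original test can be designed so that the quotient cannot everywhere exceed one by a fixed amount.

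Theorem 1.1 is proved for white noise in Section 2 and for densities in Section 3. Section 4 contains the proof of Theorem 1.2.

## 2. Proof of Theorem 1.1. The white noise model

Part *i* follows from the first lemma on taking the supremum over $K$.

**Lemma 2.1.** *Let $N>2n$ and $\lambda=(N-2n)/(N-n)$. If a test $K$ for sample size $n$ has advantage $m\in(0,1/2]$, then some test for sample size $N$ has advantage at least $(1+3\lambda/16)m$.*

**Proof of Lemma 2.1.** Write $\alpha=\alpha(K)$, $\beta=\beta(K)$ and $f=E_SK$. Interchanging the sets if necessary, assume $\alpha\le\beta$. Then $\beta\ge1/4$.

If $\beta>3/4$, apply $K$ to two independent samples and reject if either application rejects. The power is $2f-f^2$. Since $\alpha<1-\beta<1/4$, the advantage is at least $m(2-\alpha-(1-\beta))\ge3m/2$.

Now let $1/4\le\beta\le3/4$. Take independent observations $Y_1,Y_2,Y_3$ of sizes $n,n,N-2n$. Let $Y'$ be the mean of $Y_2,Y_3$, and $Y$ the mean of all three, weighted by the sizes. Then $Y$ is an observation of size $N$. Put
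$$p=E[K(Y_2)\mid Y'],\qquad q=E[K(Y_1)\mid Y],$$
$$\psi=q+E\big[(K(Y_1)-\alpha)\,p(1-p)\mid Y\big].\tag{2.1}$$
By sufficiency these statistics do not depend on $S$. By symmetry $E[p\mid Y]=q$. Jensen's inequality gives $|\psi-q|\le q(1-q)$, so $\psi$ is a test.

The observations $Y_2$ and $Y'$ have squared correlation $n/(N-n)=1-\lambda$. Expansion in Hermite polynomials therefore gives
$$\operatorname{Var}_S p\le(1-\lambda)\operatorname{Var}_S K\le(1-\lambda)f(1-f).\tag{2.2}$$
Hence $E_S\,p(1-p)\ge\lambda f(1-f)$. By independence,
$$E_S\psi-\alpha=(f-\alpha)\big(1+E_S\,p(1-p)\big).$$
On $\Theta_1$ this is nonpositive. On $\Theta_2$ it is at least $(f-\alpha)(1+\lambda f(1-f))$. The last expression increases in $f\in[\alpha,1]$, and $f\ge1-\beta$. So it is at least $m(1+\lambda\beta(1-\beta))\ge m(1+3\lambda/16)$. This proves Lemma 2.1.

We turn to part *ii*. Rescaling the signals, assume $n=1<N<2$. Fix $h$ with $N-1<h<1$ and put
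$$\sigma^2=\frac1{h(1+h)}.$$
Below $Z$ is a standard Gaussian vector and $G_s\varphi(x)=E\varphi(x+\sqrt s\,Z)$. A function on $\mathbb R^d$ is called *periodic* if it has period $M=d$ in each coordinate. We write $\langle\varphi\rangle$ for its mean value and $\hat\varphi(\omega)$, $\omega\in(2\pi/M)\mathbb Z^d$, for its Fourier coefficients.

**Lemma 2.2.** *For every $\delta>0$ there exist $d$, points $y_1,\dots,y_J\in\mathbb R^d$ and a periodic Borel function $\varphi$ with the following properties.*

*a. $-\delta\le\varphi\le1+\delta$ and $|G_1\varphi|\le\delta$.*

*b. For every continuous periodic $\chi$,*
$$\frac1J\sum_{j=1}^JE\big[\varphi(y_j-h\sigma Z)\,\chi(y_j+\sigma Z)\big]=\langle\chi\rangle.$$

*c. $|\hat\varphi(\omega)|\ge e^{-2|\omega|}$ for all but finitely many $\omega$.*

The points form a random code. It can be decoded under the noise $h\sigma Z$, while the larger noise $\sigma Z$ spreads it almost uniformly, as in the soft covering argument of Wyner (1975). We need estimates at every point, since the identity in *b* must be exact.

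**Proof of Lemma 2.2.** Fix $\tau\in(0,1/10)$ with $he^{3\tau}<1$, and let $d\to\infty$. Put $r_\pm=(1\pm\tau)\sigma\sqrt d$ and $R=hr_++1$. Let $\gamma$ be the density of $\sigma Z$ and define
$$k(u)=\gamma(u)1\{|u|>r_-\},\qquad k_0(u)=\gamma(u)1\{r_-<|u|<r_+\},$$
$$k_*=\sup k=(2\pi\sigma^2)^{-d/2}e^{-d(1-\tau)^2/2}.$$
Take $J=\lceil M^dk_*e^{\tau d}\rceil$ independent uniform points $y_j\in[0,M)^d$, and put $D=J/M^d$. For large $d$ we have $k_*e^{\tau d}\le D\le2k_*e^{\tau d}$.

Let $\Lambda=\bigcup_j(y_j+M\mathbb Z^d)$. Let $W_j$ be the union of the balls of radius $R$ centered at the points of $y_j+M\mathbb Z^d$, and let $W=\bigcup_jW_j$. Write
$$x(y,v)=y-h(v-y).$$
For $y\in\Lambda$, call the pair $(y,v)$ *ambiguous* if $|x(y,v)-y'|<hr_+$ for some $y'\in\Lambda\setminus\{y\}$.

*Step 1.* We show that, with probability tending to one, uniformly in $v\in\mathbb R^d$,
$$G_11_W(v)=o(1),\tag{2.3}$$
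$$D^{-1}\sum_{y\in\Lambda}k(v-y)\le1+o(1),\qquad D^{-1}\sum_{y\in\Lambda}k_0(v-y)\ge1-o(1),\tag{2.4}$$
$$D^{-1}\sum_{y\in\Lambda}k_0(v-y)1\{(y,v)\text{ is ambiguous}\}=o(1).\tag{2.5}$$

Choose a $1/d$-net of $[0,M]^d$ with $e^{O(d\log d)}$ points. Consider a sum of independent variables in $[0,e^{-cd}]$ whose total mean is bounded. By Bernstein's inequality, for large $d$ it deviates from its mean by more than $1/d$ with probability at most $\exp(-e^{cd/2})$. Such estimates therefore hold simultaneously on the net.

For (2.3), bound $G_11_W(v)$ by $\sum_jG_11_{W_j}(v)$. For large $d$ we have $R\le h\sigma\sqrt d\,e^\tau$. The mean of the sum is at most $D$ times the volume of a ball of radius $R$, hence at most
$$D(2\pi eR^2/d)^{d/2}\le2(he^{3\tau})^d=o(1).$$
At most one center of $W_j$ is closer than $M/2$ to $v$. Among balls of a given radius, the centered one has the largest Gaussian measure. So each term is at most
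$$P(|Z|\le R)+P(|Z|\ge M/2-R).$$
This is exponentially small, because $h^2\sigma^2<1/2$ and thus $R^2\le0.62\,d$. This proves (2.3) on the net, and it extends to all $v$ since $G_11_W$ is 1-Lipschitz.

For (2.4), let the superscripts $+$ and $-$ denote the supremum and infimum of a kernel over shifts of length at most $1/d$. Then
$$k^+(u)\le\min\{k_*,\ \gamma(u)e^{|u|/(d\sigma^2)}\}.$$
Also $k_0^-(u)\ge(1-o(1))\gamma(u)$ for $r_-+1/d<|u|<r_+-1/d$. Hence $\int k^+$ and $\int k_0^-$ tend to one.

Moreover, $\sum_{\ell\in\mathbb Z^d}k^+(u+M\ell)\le2k_*$. Indeed, at most one term has $|u+M\ell|<M/2$, and the others sum to at most $(2\pi\sigma^2)^{-d/2}e^{-cd^2}$. So the contribution of each index $j$ to $D^{-1}\sum_yk^+(v-y)$ or to $D^{-1}\sum_yk_0^-(v-y)$ is at most $2e^{-\tau d}$. These sums have means $\int k^+$ and $\int k_0^-$. Their concentration on the net gives (2.4) everywhere.

For (2.5), let $v_0$ be a net point within $1/d$ of $v\in[0,M]^d$. Suppose $y\in y_j+M\mathbb Z^d$, $k_0(v-y)>0$, and $(y,v)$ is ambiguous. Since $M>2hr_+$, the point $y'$ is not a periodic copy of $y$. Hence $x(y,v_0)\in W_i$ for some $i\ne j$. The contribution of the indices $i<j$ is at most $\sum_j\xi_j$, where
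$$\xi_j=D^{-1}\sum_{y\in y_j+M\mathbb Z^d}k_0^+(v_0-y)\,1\Big\{x(y,v_0)\in\bigcup_{i<j}W_i\Big\}\le b:=2e^{-\tau d}.$$
We have $k_0^+\le2\gamma$ and $x(y,v_0)=v_0+(1+h)(y-v_0)$. As $(1+h)^2\sigma^2>1$, it follows that
$$\mu_j:=E[\xi_j\mid y_1,\dots,y_{j-1}]\le\frac2J\,G_{(1+h)^2\sigma^2}1_W(v_0)\le\frac2J\sup G_11_W.$$
The sequence $\exp\{b^{-1}\sum_{i\le j}(\xi_i-2\mu_i)\}$ is a supermartingale. Thus $\sum\xi_j\le2\sum\mu_j+1/d$ outside an event of probability $e^{-1/(bd)}$. By (2.3), $\sum\xi_j=o(1)$ on the whole net. Reversing the order of the points handles $i>j$ and proves (2.5).

*Step 2.* Fix distinct points satisfying (2.3)–(2.5). For bounded periodic Borel functions, with the supremum norm, define
$$(\mathcal A\varphi)(v)=D^{-1}\sum_{y\in\Lambda}\gamma(v-y)\,\varphi(x(y,v)).$$
By periodicity the left side in *b* equals $\langle\chi\,\mathcal A\varphi\rangle$. So *b* follows from the equation $\mathcal A\varphi=1$.

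We construct a right inverse of $\mathcal A$. If there is exactly one $y\in\Lambda$ with $|x-y|<hr_+$, and this $y$ satisfies $|x-y|>hr_-$, put
$$(\mathcal B_0\chi)(x)=\chi\big(y-(x-y)/h\big).$$
Otherwise put $(\mathcal B_0\chi)(x)=0$.

For a function vanishing within distance $hr_-$ of $\Lambda$, one may replace $\gamma$ by $k$ in the definition of $\mathcal A$. This applies to $\mathcal B_0\chi$. If $k_0(v-y)>0$ and $(y,v)$ is not ambiguous, then $(\mathcal B_0\chi)(x(y,v))=\chi(v)$. By (2.4) and (2.5), such terms have total weight $1+o(1)$ and the other terms have total weight $o(1)$. Therefore $\|\mathcal A\mathcal B_0-I\|=o(1)$.

The operator $\mathcal B=\mathcal B_0(\mathcal A\mathcal B_0)^{-1}$ satisfies $\mathcal A\mathcal B=I$ and $\|\mathcal B-\mathcal B_0\|=o(1)$. All functions in its range vanish outside $W$. By (2.3), for large $d$ the function $\mathcal B1$ satisfies *b*, and satisfies *a* with $\delta/2$ in place of $\delta$.

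*Step 3.* For $\omega\ne0$ put
$$e_\omega=(I-\mathcal B\mathcal A)\big(\cos(\omega\cdot x)\,1_{W^c}(x)\big).$$
Then $\mathcal Ae_\omega=0$, and $|e_\omega|\le2$ by (2.4). Outside $W$ this function equals $\cos(\omega\cdot x)$. Since $\langle1_W\rangle=\langle G_11_W\rangle=o(1)$, we have $|\hat e_\omega(\omega)|\ge1/4$ for all $\omega\neq 0$ when $d$ is large. Fix such $d$ and set
$$\varphi=\mathcal B1+\delta'\sum_{\omega\ne0}\zeta_\omega e^{-|\omega|}e_\omega,$$
where the $\zeta_\omega$ are independent and uniform on $[-1,1]$. For small $\delta'>0$, properties *a* and *b* hold. Conditioning on all the variables except $\zeta_\omega$ gives
$$P\big(|\hat\varphi(\omega)|<e^{-2|\omega|}\big)\le4e^{-|\omega|}/\delta'.$$
By the Borel–Cantelli lemma, *c* holds almost surely. This proves Lemma 2.2.

For a bounded function $\psi$, the function $G_s\psi$ extends to an entire function satisfying
$$|G_s\psi(x+iy)|\le\|\psi\|_\infty\,e^{|y|^2/(2s)}.\tag{2.6}$$

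**Lemma 2.3.** *Let $\varphi$ be as in Lemma 2.2 and $f=G_1\varphi$. Let $\psi$ be a real bounded periodic function such that $G_{1/N}\psi=fg$ with $g$ entire. Then $g$ is periodic and $\langle g\rangle\le\sup\psi$.*

**Proof of Lemma 2.3.** By *c*, $f$ is not identically zero, so $g$ is periodic. We first show that
$$\log|g(x+iy)|\le(N-1)|y|^2/2+O(1+|y|).\tag{2.7}$$
This is the classical estimate for a quotient of entire functions (compare Malgrange (1956)). Constants may depend on $d,\varphi,\psi$.

The Fourier coefficients of $x\mapsto f(x+iy)$ have moduli $|\hat\varphi(\omega)|\exp\{|y|^2/2-|\omega+y|^2/2\}$. Choose $\omega$ satisfying *c* at bounded distance from $-y$. It follows that, for each $z=x+iy$, there is $z_0=x_0+iy$ with $|z_0-z|\le r:=M\sqrt d$ and
$$\log|f(z_0)|\ge|y|^2/2-O(1+|y|).$$
Put $L=\log\|\varphi\|_\infty+(|y|+2r)^2/2$. By (2.6), $L-\log|f|$ is nonnegative on the ball $B(z_0,2r)\subset\mathbb C^d$, which contains $B(z,r)$. It is also superharmonic. So its mean over $B(z,r)$ is at most
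$$4^d(L-\log|f(z_0)|)=O(1+|y|).$$
The value $\log|g(z)|$ is at most the mean of $\log|G_{1/N}\psi|-\log|f|$ over $B(z,r)$. Together with (2.6) this gives (2.7).

Computing $\hat g(\omega)$ on the plane $y=-\omega/(N-1)$, we obtain
$$|\hat g(\omega)|\le\exp\Big\{-\frac{|\omega|^2}{2(N-1)}+O(1+|\omega|)\Big\}.$$
Since $h>N-1$, the series $\chi(x)=\sum_\omega\hat g(\omega)e^{|\omega|^2/(2h)}e^{i\omega\cdot x}$ converges absolutely, and $G_{1/h}\chi=g$. Define the continuous periodic function
$$\tilde\psi(y)=E[\varphi(y-h\sigma Z)\chi(y+\sigma Z)].$$
Let $Y$ be Gaussian with mean $\theta$ and covariance $I/(1+h)$, independent of $Z$. Then $Y-h\sigma Z$ and $Y+\sigma Z$ are independent, with covariances $I$ and $I/h$. Hence
$$G_{1/(1+h)}\tilde\psi=fg=G_{1/N}\psi.$$
Comparison of Fourier coefficients gives $\tilde\psi=G_{1/N-1/(1+h)}\psi\le\sup\psi$ everywhere. Finally, by *b*,
$$\langle g\rangle=\langle\chi\rangle=J^{-1}\sum_j\tilde\psi(y_j)\le\sup\psi.$$
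This proves Lemma 2.3.

**Proof of Theorem 1.1, part *ii*.** Fix $0<\eta\le1/10$. Take $\varphi$ from Lemma 2.2 with $\delta=\eta^3$, and put $f=G_1\varphi$ and $a=-f/\eta$. Then $|a|\le\eta^2$ on $\mathbb R^d$.

The signals will be points $(\theta,u,v)\in\mathbb R^d\times\mathbb R\times\mathbb R$ of a subspace of $L_2(0,1)$, written in an orthonormal basis. The corresponding coordinates $(x,x',x'')$ of the observation are sufficient.

For $|b|\le1/2$ and $|v|\le1$, let $U(b,v)$ be the unique solution $u\in(-1,1)$ of
$$ue^{-(u^2+v^2)/4}=b.$$
The function $U$ is smooth. Put
$$S(\theta,v,m)=\big(\theta,\ U(a(\theta)+m,v),\ v\big).$$
Take increasing finite sets $V_j$ whose union is dense in $\mathbb R^d\times[-1,1]$, and numbers $m_j\in(0,1/4)$ tending to zero. Define
$$\Theta_{1j}=\{S(\theta,v,0):(\theta,v)\in V_j\},\qquad\Theta_{2j}=\{S(\theta,v,m_j):(\theta,v)\in V_j\},$$
and denote their advantage by $A_j$. The distance between these sets tends to zero, so $A_j(1)\to0$.

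For sample size one, the statistic
$$\varphi(x)+4\eta\,x'e^{-(x'^2+x''^2)/2}$$
has mean $f(\theta)+\eta ue^{-(u^2+v^2)/4}$. At $S(\theta,v,m)$ this mean equals $\eta m$. The values of the statistic lie in an interval of length $1+6\eta$. An affine transformation makes it a test, so
$$A_j(1)\ge\frac{\eta m_j}{1+6\eta}.\tag{2.8}$$
Since $\eta$ is arbitrary, it suffices to prove that $A_j(N)\le(1+3\eta)\eta m_j$ for all large $j$.

Assume that this fails along a subsequence, and choose tests $\psi_j$ with advantage at least $(1+3\eta)\eta m_j$. Passing to a further subsequence, let $\alpha(\psi_j)\to c\in[0,1]$ and let $\psi_j\to\psi$ in the weak-star topology of $L_\infty(\mathbb R^{d+2})$. The power functions converge locally uniformly together with their derivatives. Consequently $F=G_{1/N}\psi-c$ satisfies
$$F(S(\theta,v,0))=0,\qquad\frac{\partial}{\partial m}F(S(\theta,v,m))\Big|_{m=0}\ge(1+3\eta)\eta\tag{2.9}$$
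on $\bigcup V_j$, and by continuity on $\mathbb R^d\times[-1,1]$.

The tests satisfying (2.9) with this $c$ form a convex weak-star compact set. It is invariant under shifts of $x$ by $M\mathbb Z^d$ and under the reflection $x''\mapsto-x''$. These maps commute, so by the Markov–Kakutani theorem we may take $\psi$ invariant under them. Then $F(\theta,u,v)=\tilde F(\theta,u,v^2)$ with $\tilde F$ entire.

Consider the entire function
$$(\theta,s)\mapsto\tilde F\big(\theta,\ a(\theta)e^{s/4},\ s-a(\theta)^2e^{s/2}\big).$$
By (2.9) it vanishes for real $\theta$ and $s\in(1/4,1/2)$, since the corresponding point has $u^2+v^2=s$ and $ue^{-s/4}=a(\theta)$. So it vanishes identically. At $s=0$ we get $\tilde F(\theta,a(\theta),-a(\theta)^2)=0$ on $\mathbb C^d$.

The difference $\tilde F(\theta,b,-b^2)-\tilde F(\theta,0,0)$ is $b$ times an entire function of $(\theta,b)$. Substituting $b=a(\theta)$ shows that
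$$F(\theta,0,0)=f(\theta)g(\theta)$$
with $g$ entire. The left side is $G_{1/N}\psi_0$, where $\psi_0$ is obtained by averaging $\psi-c$ over the noise in the last two coordinates. This function is periodic and $|\psi_0|\le1$. Lemma 2.3 gives
$$\langle g\rangle\le1.\tag{2.10}$$

On the other hand, let $\theta$ be real with $f(\theta)\ne0$, and let $U=U(a(\theta),0)$. Then $|U|\le2\eta^2$ and $U/a(\theta)=e^{U^2/4}\ge1$. By (2.9),
$$\partial_uF(\theta,U,0)\ge(1+3\eta)\eta\,(1-U^2/2)e^{-U^2/4}\ge(1+3\eta)(1-4\eta^4)\eta.$$
Since $|\psi-1/2|\le1/2$, we have $|\partial_u^2F|\le\frac N2E|Z_1^2-1|\le1$. As $F(\theta,U,0)=0$, the mean value theorem gives a point $\tilde u$ between $0$ and $U$ such that
$$g(\theta)=\frac{U}{\eta\,a(\theta)}\,\partial_uF(\theta,\tilde u,0)\ge(1+3\eta)(1-4\eta^4)-2\eta>1.$$
Such $\theta$ are dense, which contradicts (2.10). Theorem 1.1 is proved for white noise.

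## 3. Proof of Theorem 1.1 for hypotheses about density

**Proof of Lemma 2.1 for densities.** Let $Y_1,Y_2,Y_3$ be disjoint blocks of the sample. Let $Y'$ be the unordered union of the last two blocks, and $Y$ the whole unordered sample. Conditional expectations are now averages over permutations. The statistic $p$ is a $U$-statistic of order $n$ based on $N-n$ observations. Its variance is at most $n/(N-n)$ times the variance of its kernel (Hoeffding (1948)). This gives (2.2), and the rest of the proof is unchanged.

**Proof of Theorem 1.1, part *ii*, for densities.** By monotonicity it suffices to consider $N=2n$. Power functions are now polynomials. The random code is replaced by the Vandermonde construction of $n$-wise independent variables (compare Joffe (1974)).

Take a prime $p>2n$, let $\mathbb F$ be the field with $p^2$ elements, and put $\Omega_0=\mathbb F^n$. Divide the sample space into cells of equal $\nu$-measure indexed by $\Omega_0\cup\{*\}$. We use densities that are constant on the cells, so the cell labels are sufficient. A distribution is a pair $(z,u)$, where $z=(z_x)_{x\in\Omega_0}$ and $u$ is the probability of $*$. Write $s(z)=\sum_xz_x$, and let $z^0$ be the uniform distribution on $\Omega_0$.

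Let $C\subset\Omega_0^n$ consist of the tuples whose determinant is a square in $\mathbb F$, zero included. Every element of the prime field is a square in $\mathbb F$. In particular $-1$ is a square, so $C$ is invariant under permutations. Nonzero values of the determinant of a uniform random matrix are equally likely. Hence the uniform probability $c$ of $C$ satisfies $c\ge1/2$ and $c\to1/2$ as $p\to\infty$. Choose $p$ so that $c\le3/4$ and $c/(1-c)<1+\delta$.

Define
$$f_0(z)=\sum_{x\in\Omega_0^n}(1_C(x)-c)\,z_{x_1}\cdots z_{x_n}.$$
Then $f_0(z^0)=0$.

The polynomial $f_0$ is not divisible by $s$. Otherwise its symmetric $n$-linear form would vanish whenever all the arguments lie in the hyperplane $s=0$. Take a basis $b_1,\dots,b_n$ with nonsquare determinant and evaluate the form at the differences of point masses $\delta_{b_i}-\delta_0$. Every tuple containing the zero vector belongs to $C$, so the value is $-1$, a contradiction.

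By homogeneity, $f_0$ does not vanish identically on the hyperplane $s=1$. So for one of the signs $\varsigma=\pm1$, the point $z^0$ lies in the closure of
$$V=\{z:\ z_x>0\text{ for all }x,\ \ s(z)=1,\ \ \varsigma f_0(z)>0\}.$$
Define a test $K$ for sample size $n$ as follows. It equals $1_C$ if no label is $*$, equals $c-\varsigma/4$ if exactly one label is $*$, and equals $c$ otherwise. Its power is $c+f(z,u)$, where
$$f(z,u)=f_0(z)-\frac{\varsigma n}4\,u\,s(z)^{n-1}.\tag{3.1}$$
For $z\in V$, the function $t\mapsto f((1-t)z,t)$ has a simple zero at
$$t_z=\frac{|f_0(z)|}{|f_0(z)|+n/4}\in(0,1).$$
Hence, for small $m$, there is a distribution $S(z,m)$ on this segment, smooth in $m$, with $f(S(z,m))=m$ and $S(z,0)=((1-t_z)z,t_z)$.

Take increasing finite sets $V_j$ whose union is dense in $V$, and sufficiently small positive $m_j\to0$. Put
$$\Theta_{1j}=\{S(z,0):z\in V_j\},\qquad\Theta_{2j}=\{S(z,m_j):z\in V_j\}.$$
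Then $A_j(n)\ge m_j$ and $A_j(n)\to0$. It remains to show that $A_j(2n)\le(1+\delta)m_j$ for all large $j$.

Assume that this fails along a subsequence. The limiting argument used for (2.9) gives a symmetric test $\psi$ for sample size $2n$ and a number $c'\in[0,1]$ with the following property. The mean of $\psi-c'$, written as a homogeneous polynomial $F(z,u)$ of degree $2n$, satisfies
$$F(S(z,0))=0,\qquad\frac{\partial}{\partial m}F(S(z,m))\Big|_{m=0}\ge1+\delta,\qquad z\in V.\tag{3.2}$$
By homogeneity, $F$ vanishes at the root $u$ of (3.1) for all $z$ in an open cone. Hence $f$ divides $F$ in $\mathbb R(z)[u]$. The two coefficients of $f$, as a polynomial in $u$, are coprime. By Gauss's lemma $F=fg$, where $g$ is a homogeneous polynomial of degree $n$.

Now (3.2) gives $g(S(z,0))\ge1+\delta$. Letting $z\to z^0$, we obtain
$$g(z^0,0)\ge1+\delta.\tag{3.3}$$

Write $g(z,0)=\sum_x\chi(x)z_{x_1}\cdots z_{x_n}$ with a symmetric function $\chi$ on $\Omega_0^n$. Comparison of coefficients in $F=fg$ yields
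$$\psi(x)-c'=\binom{2n}{n}^{-1}\sum_{|I|=n}(1_C(x_I)-c)\,\chi(x_{I^c}),\qquad x\in\Omega_0^{2n}.\tag{3.4}$$
Let $\Gamma$ be a uniform random $n\times n$ matrix over $\mathbb F$, and put
$$X_i=\Gamma\,(1,i,\dots,i^{n-1})^T,\qquad 1\le i\le2n.$$
The determinant of any $n$ of these Vandermonde vectors is a nonzero element of the prime field, and so is a nonzero square in $\mathbb F$. Therefore every $X_I$ with $|I|=n$ is uniform on $\Omega_0^n$. Moreover, all the events $\{X_I\in C\}$ coincide with the event $B$ that $\det\Gamma$ is a square, and $P(B)=c$.

Let $\bar\chi$ be the average of $\chi(X_{I^c})$ over $I$. Then (3.4) becomes $\psi(X)-c'=(1_B-c)\bar\chi$. Since $0\le\psi\le1$,
$$g(z^0,0)=E\bar\chi\le c\,\frac{1-c'}{1-c}+(1-c)\,\frac{c'}c\le\frac c{1-c}<1+\delta.$$
This contradicts (3.3) and finishes the proof of Theorem 1.1.

## 4. Proof of Theorem 1.2

Let $\Phi$ be the standard normal distribution function. We use two known facts. If $C$ is convex, then $\theta\mapsto\Phi^{-1}(P(\theta+Z\in C))$ is concave (Ehrhard (1983)). If $L$ is convex and $L(Z)$ is integrable, then $P(L(Z)\le EL(Z))\ge1/2$ (Kwapień (1994)).

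By weak-star compactness of the set of tests, the advantage is the infimum of the advantages over finite subsets of $\Theta_2$. So we may assume that $\Theta_2$ is finite and that $m=A(n)\in(0,1/4)$. We may also take $S_0=0$ and $n=1$. Put $t=\sqrt N$.

By the minimax theorem, an optimal test is a Bayes test against a mixture of alternatives. The likelihood ratio $L$ of this mixture is convex, real analytic and nonconstant, and $E_0L=1$. So the test is almost everywhere $K=1\{L>1\}$. Its acceptance region is convex, as in Birnbaum (1955), and $0<\alpha(K)\le1/2$. Therefore the function $u(\theta)=\Phi^{-1}(EK(\theta+Z))$ is convex.

Put $x=u(0)\le0$ and define $y$ by $\Phi(y)=\Phi(x)+m<3/4$. For $\theta\in\Theta_2$ we have $u(\theta)\ge y$. Convexity gives
$$u(t\theta)\ge z:=y+(t-1)(y-x).$$
An observation of size $N$, multiplied by $t$, has the form $t\theta+Z$. Applying $K$ to it, we obtain
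$$A(N)\ge m+\Phi(z)-\Phi(y).$$
If $z\ge1$, then $\Phi(z)-\Phi(y)\ge\Phi(1)-3/4>1/12>m/3$. If $z<1$, the minimum of the normal density on $[y,z]$ is at least $e^{-1/2}$ times its maximum on $[x,y]$. In this case $\Phi(z)-\Phi(y)\ge e^{-1/2}(t-1)m$. Theorem 1.2 follows.
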